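# Meta Inverse Constrained Reinforcement Learning: Fast Convergence and Global Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta inverse constrained reinforcement learning (M-ICRL) learns priors over rewards and constraints from $m$ related tasks. With $D$ demonstrations per task and iteration, Liu & Zhu (2024) bound the gradient of the meta objective by $\epsilon+O(1/\sqrt D)$ after $O(1/\epsilon^2)$ iterations. We prove that the Hessian of this objective is within a constant factor of the Fisher information of the prior's own policy, up to an additive $O(\nu+\tau)$. Here $\nu$ measures the nonlinearity of the reward and cost models. The term $\tau$ is exponentially small in the inverse adaptation step, and it vanishes for small steps in episodic or well-covered environments. The resulting algorithm reaches gradient norm $\epsilon+\tilde O(\nu/\sqrt D+1/D+1/\sqrt{mD})$ in $\tilde O(1+(\nu+\tau)/\epsilon^2)$ iterations. For linear models with $\tau=0$, the objective is convex, the iteration count is polylogarithmic, and the global optimum can be approximated. No strong convexity is assumed, and no constant depends on the dimension.

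## 1 Introduction

Inverse constrained reinforcement learning (ICRL) explains an expert's behavior by a reward function together with constraints (Liu & Zhu, 2022). Demonstrations are expensive, so it is natural to share information across related tasks. Liu & Zhu (2024) formulate this as M-ICRL. The reward is adapted by one gradient step, as in MAML (Finn et al., 2017), and the cost by a proximal step, as in iMAML (Rajeswaran et al., 2019).

Their main theorem treats the resulting bi-level objective as a general smooth nonconvex function. However, every task loss is built from the same soft value function, and tasks differ only in a term that is linear in the reward and cost. This paper uses that shared structure.

**Related works.** Fallah et al. (2020) give stationarity guarantees for MAML. Additional smoothness accelerates bi-level optimization to $\tilde O(\epsilon^{-7/4})$ iterations (Yang et al., 2023), and Pan & Yang (2026) determine optimal polynomial rates for stochastic first-order bi-level methods. For general nonconvex functions in high dimension, no order of smoothness brings the exponent below one (Carmon et al., 2020).

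Finn et al. (2019) prove convexity of the MAML objective for strongly convex losses, with a step proportional to the convexity modulus. ICRL losses are globally Lipschitz, so they are never strongly convex. Convexity of the losses alone does not make the iMAML objective convex (Mishchenko et al., 2023). Wang et al. (2020) bound the optimality gap of MAML up to a representation error. For single-task IRL, Schlaginhaufen & Kamgarpour (2026) obtain fast statistical rates with linear rewards, and Villin et al. (2026) work with the same information matrix as we do.

These results leave two gaps for M-ICRL. (i) The known iteration complexities are polynomial in $1/\epsilon$, even for linear models. (ii) The global optimality assumed in Theorem 3 of Liu & Zhu (2024) has not been established.

**Contribution statement.** First, we bound the Hessian of the meta objective from both sides by a matrix that requires no demonstrations. Second, we turn this into faster convergence with a smaller residual error. Third, we prove global optimality and generalization bounds. The table omits logarithmic factors, except in the last iteration count.

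| | Iterations | Gradient error beyond $\epsilon$ |
|---|---|---|
| Liu & Zhu (2024), Theorem 1 | $\epsilon^{-2}$ | $D^{-1/2}$ |
| Theorem 1 | $1+(\nu+\tau)\epsilon^{-2}$ | $\nu D^{-1/2}+D^{-1}+(mD)^{-1/2}$ |
| Theorem 1, linear models, $\tau=0$ | $\log^2(1/\epsilon)$ | $D^{-1}+(mD)^{-1/2}$ |

Every fixed model allowed by Liu & Zhu (2024) has $\nu=O(1-\gamma)$, where $\gamma$ is the discount factor.

## 2 Problem Formulation

### 2.1 Single task: ICRL

The tasks share states $\mathcal S$, actions $\mathcal A$ with a finite reference measure, a discount $\gamma\in[0,1)$, an initial distribution $P_0$ and a transition kernel $P$. Write $x=(\theta,\omega)$ and $u_x=r_\theta-c_\omega$, where $r_\theta$ and $c_\omega$ are the reward and cost models. For a bounded function $u$, the soft value and soft Bellman policy satisfy

$$v_u(s)=\log\int_{\mathcal A}e^{u(s,a)+\gamma Pv_u(s,a)}da,\qquad \pi_u=e^{u+\gamma Pv_u-v_u}.$$

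Let $\mathcal V(u)=\int v_u\,dP_0$ and $V(x)=\mathcal V(u_x)$. For a probability measure $\mu$ on $\mathcal S\times\mathcal A$, define

$$L_\mu(x)=V(x)-\frac1{1-\gamma}\int u_x\,d\mu. \tag{1}$$

Let $\mu_i$ be the normalized discounted state-action distribution of expert $i$. Telescoping $-\log\pi_u=v_u-u-\gamma Pv_u$ shows that $L_{\mu_i}$ is the expected discounted negative log-likelihood of task $i$. The lower-level function of Liu & Zhu (2024) differs from $L_{\mu_i}$ by a function of $\theta$ alone, so (1) describes both levels. Given $D$ independent demonstrations, $\hat\mu_i$ denotes the average of their measures $(1-\gamma)\sum_t\gamma^t\delta_{(s_t,a_t)}$.

### 2.2 Multiple tasks: M-ICRL

Let $M_r=\mathrm{diag}(\alpha I,0)$ and $M_c=\mathrm{diag}(0,I/\lambda)$. The cost adaptation and the complete adaptation are

$$Y_\mu(x)=\Big(\theta,\ \arg\min_\eta L_\mu(\theta,\eta)+\tfrac\lambda2\|\eta-\omega\|^2\Big),\qquad U_\mu(x)=Y_\mu\big(x-M_r\nabla(L_\mu\circ Y_\mu)(x)\big).$$

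Put $\Phi_{\mu,\mu'}=L_{\mu'}\circ U_\mu$, which adapts on $\mu$ and evaluates on $\mu'$. The problem of Liu & Zhu (2024) is

$$\min_x\ F(x)=\frac1m\sum_{i=1}^m\Phi_{\mu_i,\mu_i}(x). \tag{2}$$

As in their analysis, demonstrations are drawn afresh at each iteration, and expectations under soft Bellman policies can be computed.

## 3 The Proposed Algorithm

Algorithm 1 calls a proximal subroutine, first with a fixed weight and then with doubling weights.

**Algorithm 1** (value-preconditioned M-ICRL)

**Input:** initial prior $x_0$, weight $\beta_0$, integer $N$.

1. Set $\ell=\lceil\log_2(1+1/\beta_0)\rceil$, $K=9\ell+42$ and $z_0=x_0$.
2. For $n=0,\dots,N-1$, set $z_{n+1}=\mathrm{Prox}(z_n,\beta_0,K)$.
3. Draw $\bar z_0$ uniformly from $z_0,\dots,z_{N-1}$.
4. For $j=0,\dots,\ell-1$, set $\bar z_{j+1}=\mathrm{Prox}(\bar z_j,2^j\beta_0,K)$.

**Output:** $\bar z_\ell$.

### 3.1 Challenges of obtaining a fast rate

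(i) Adaptation adds indefinite terms to $\nabla^2F$. Norm bounds cannot control them, because the positive curvature of $V$ can be arbitrarily small.

(ii) Even a convex $F$ can be arbitrarily ill-conditioned.

(iii) Empirical hyper-gradients are biased, and preconditioning amplifies their errors.

### 3.2 Main idea to solve the challenges

**Solution to challenge (i).** We bound the higher derivatives of $V$ by its own curvature. This is a form of the generalized self-concordance of Bach (2010). It cannot hold exactly with a uniform constant over all discounted problems (Section 5), and $\tau$ measures the defect.

**Solution to challenge (ii).** We use $V$ as a mirror map, following the relative smoothness framework of Bauschke et al. (2017) and Lu et al. (2018).

**Algorithm 2** $\mathrm{Prox}(z,\beta,K)$

Set $h=V+\frac\beta2\|\cdot\|^2$ and $x^0=z$. For $k=0,\dots,K-1$:

1. Draw $D$ demonstrations per task and compute $g^k=\frac1m\sum_i\nabla\Phi_{\hat\mu_i,\hat\mu_i}(x^k)$.
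2. Solve $\nabla h(x^{k+1})=\nabla h(x^k)-\frac12\big(g^k+\beta(x^k-z)\big)$.

**Output:** $x^K$.

One pass through this loop is an *iteration*. Line 2 is a single strongly convex minimization that does not access the tasks. For line 1, write $L=L_\mu$ and solve, in order,

$$\begin{aligned}
y&=x-M_c\nabla L(y),\\
q&=\nabla L(y)-\nabla^2L(y)M_cq,\\
y'&=x-M_rq-M_c\nabla L(y'),\\
q'&=\nabla L_{\mu'}(y')-\nabla^2L(y')M_cq',\\
\dot y&=M_rq'-M_c\nabla^2L(y)\dot y,\\
\dot q&=\nabla^2L(y)\dot y-\nabla^3L(y)[\dot y,M_cq]-\nabla^2L(y)M_c\dot q.
\end{aligned}\tag{3}$$

Here $y=Y_\mu(x)$, $q=\nabla(L\circ Y_\mu)(x)$ and $y'=U_\mu(x)$. The last two equations differentiate the first two in the direction $M_rq'$. Since $\nabla q$ is symmetric, the chain rule gives $\nabla\Phi_{\mu,\mu'}(x)=q'-\dot q$.

**Solution to challenge (iii).** The doubling phase limits the amplification of errors to a logarithmic factor. It adapts recursive regularization (Allen-Zhu, 2018; Foster et al., 2019).

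## 4 Theoretical Analysis

### 4.1 Convergence guarantee

Throughout, $C$ denotes an absolute constant that may change between occurrences. Tensors carry the operator norm.

**Assumption 1.** *(i) The function $u_0$ is bounded and $u_x(s,a)$ is four times continuously differentiable in $x$. For some $G>0$ and $\nu\in[0,1]$,*

$$\|\nabla u_x(s,a)\|\le(1-\gamma)G,\qquad\|\nabla^ju_x(s,a)\|\le(1-\gamma)\nu G^j\quad(j=2,3,4).$$

*(ii) The adaptation strength $\delta=G^2\max\{\alpha,1/\lambda\}$ is at most $1/4$. (iii) $F(x_0)-\inf F\le\Delta$ for some $\Delta>0$.*

The boundedness assumptions of Liu & Zhu (2024) provide the constants in (i) and (iii). Part (ii) has the same form as their conditions on $\alpha$ and $\lambda$. For example, with cost features of norm $\bar C_c$ they require $\lambda>4\bar C_c^2/(1-\gamma)^2$.

We rescale $x$ so that $G=1$. To return to the original units, divide gradients and gradient tolerances by $G$, and multiply distances by $G$.

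The Fisher information of the prior's policy is

$$\mathcal I(x)=E_{\pi_{u_x}}\sum_t\gamma^t\,\nabla_x\log\pi_{u_x}(a_t|s_t)\,\nabla_x\log\pi_{u_x}(a_t|s_t)^\top.$$

Let $\Lambda=c_0/\delta$, where the absolute constant $c_0>0$ is fixed in Appendix A.4. Set $\tau=0$ if $\Lambda\ge1$ and either of the following holds:

- **Coverage:** $P(\cdot|s,a)\le e^\Lambda P_0$ for all $(s,a)$.
- **Bounded episodes:** by time $\lfloor\Lambda\rfloor$, every trajectory reaches an absorbing state where $u_x\equiv0$.

Otherwise set $\tau=e^{-\Lambda}$. Fix any $\rho\in[\nu+\tau,2]$, and define the seminorm $\|v\|_x^2=v^\top(\nabla^2V(x)+2\rho I)v$. All results below are under Assumption 1.

**Lemma 1** (Derivatives of a task loss). *Let $\mu,\mu'$ be probability measures and $k\in\{2,3,4\}$.*

*(a) We have $\|\nabla L_\mu\|\le2$, $0\preceq\mathcal I\preceq I$, $\|\nabla^2V-\mathcal I\|\le\nu$ and $\|\nabla^2L_\mu-\mathcal I\|\le2\nu$. Moreover,*

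$$\|\nabla^kL_\mu\|\le C,\qquad\|\nabla^kL_\mu(x)-\nabla^kL_{\mu'}(x')\|\le C(\nu+\|x-x'\|).$$

*(b) If $\Lambda\ge1$, then for unit vectors $w_j$,*

$$|\nabla^kL_\mu(x)[v,v',w_1,\dots,w_{k-2}]|\le C\Lambda^{k-2}\|v\|_x\|v'\|_x.$$

*The same bound holds for $V$, and $C$ does not depend on $c_0$.*

Part (b) allows curvature to be carried through the adaptation.

**Proposition 1** (Curvature of the meta objective). *There is an absolute constant $C_0\ge1$ such that, for all $\mu,\mu'$ and $x$,*

$$\tfrac34\mathcal I(x)-C_0\rho I\ \preceq\ \nabla^2\Phi_{\mu,\mu'}(x)\ \preceq\ \tfrac54\mathcal I(x)+C_0\rho I. \tag{4}$$

*Hence $F$ satisfies (4), and $F$ is convex if $\nu=\tau=0$.*

We next bound the errors of the hyper-gradients and of Algorithm 2.

**Lemma 2.** *Conditionally on the past, $E\|g^k-\nabla F(x^k)\|^2\le\sigma^2$, where*

$$\sigma=C\Big(\frac\nu{\sqrt D}+\frac1D+\frac1{\sqrt{mD}}\Big). \tag{5}$$

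**Lemma 3.** *Let $F$ be any twice continuously differentiable function satisfying (4). Suppose its gradient estimates have conditional mean squared error at most $\sigma^2$. Let $\beta\ge\beta_0\ge4C_0\rho$ with $\beta_0>0$, and take $\ell,K$ from Algorithm 1. If $p$ minimizes $f=F+\frac\beta2\|\cdot-z\|^2$, then $z^+=\mathrm{Prox}(z,\beta,K)$ satisfies*

$$Ef(z^+)-f(p)\le\frac{2^{-\ell}\beta}{300}\|z-p\|^2+\frac{28\sigma^2}\beta,\qquad E\|z^+-p\|^2\le\frac{2^{-\ell}}{100}\|z-p\|^2+\frac{81\sigma^2}{\beta^2}.$$

**Theorem 1** (Convergence of Algorithm 1). *Let $\epsilon>0$, $\beta_0=\max\{4C_0\rho,c_1\epsilon^2/\Delta\}$ and $N=\lceil\beta_0\Delta/(c_1\epsilon^2)\rceil$, for a small absolute constant $c_1>0$. Then*

$$E\|\nabla F(\bar z_\ell)\|\le\epsilon+C\ell\Big(\frac\nu{\sqrt D}+\frac1D+\frac1{\sqrt{mD}}\Big).$$

*The number of iterations is at most*

$$C\Big(\ell^2+\ell\,\frac{\rho\Delta}{\epsilon^2}\Big),\qquad\text{where }\ \ell\le C\log\Big(2+\min\Big\{\frac1\rho,\frac\Delta{\epsilon^2}\Big\}\Big).$$

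The choice $\rho=2$ recovers $O(1/\epsilon^2)$ iterations and an error of at most $O(1/\sqrt D)$. The choice $\rho=\nu+\tau$ gives the rates in the table.

**Remark on the cost of an iteration.** Each equation in (3) is a contraction in its own unknown. Line 2 of Algorithm 2 takes $\tilde O(1+\beta_0^{-1/2})$ accelerated gradient steps. Solving both to residual $\sigma$ suffices, because the residuals count as gradient errors in Lemma 3. The total number of derivative evaluations is therefore

$$\tilde O\big(m(1+\rho\Delta/\epsilon^2)+\sqrt\Delta/\epsilon+\sqrt\rho\,\Delta/\epsilon^2\big),$$

compared with $\tilde O(m\Delta/\epsilon^2)$ for hyper-gradient descent. Sampling $B$ tasks per iteration adds $C/\sqrt B$ to (5). The count stated by Liu & Zhu (2024) also has a factor $1/B$. Inequality (33) of their proof does not give this factor for its leading term, so we compare full passes over the tasks.

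**Theorem 2** (Global optimality). *Let $\epsilon,R>0$ and $\beta_0=4C_0\rho+\epsilon/R^2+\sigma/R$. The single call $\bar x=\mathrm{Prox}(x_0,\beta_0,K)$ uses $O(\log(2+R^2/\epsilon))$ iterations and satisfies*

$$EF(\bar x)-\min_{\|x-x_0\|\le R}F(x)\le\epsilon+C(\rho R^2+\sigma R).$$

When $\rho=0$ and the ball contains a minimizer, this supplies the global optimality that Theorem 3 of Liu & Zhu (2024) assumes, up to the sampling error.

### 4.2 Generalization analysis

Suppose now that the training tasks and a new task are drawn independently from one distribution. The loss after adapting to $D$ demonstrations of the new task is

$$\mathcal R_D(x)=E\,L_{\mu_{m+1}}\big(U_{\hat\mu_{m+1}}(x)\big).$$

**Theorem 3.** *Let $D\ge1$ and $R>0$, and suppose each training task provides $D+1$ demonstrations in total. Algorithm 2, with the held-out gradient estimates of Appendix A.8, returns $\bar x$ such that*

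$$E\mathcal R_D(\bar x)-\min_{\|x-x_0\|\le R}\mathcal R_D(x)\le C\rho R^2+CR\sqrt{\frac{\log(2+mR^2)}m}.$$

For $\rho=0$, two demonstrations per task thus suffice to approach the best one-shot prior in the ball. This complements the bounds of Liu & Zhu (2024), which treat an arbitrary new task and contain task distances that need not decrease with $m$.

## 5 Examples

**General models.** If $\|\nabla^ju_x\|\le B_j$ for $j\le4$, take $G=B_1/(1-\gamma)$ and $\nu=\max_{2\le j\le4}B_j(1-\gamma)^{j-1}/B_1^j$. If this exceeds one, enlarge $G$. Thus $\nu=O(1-\gamma)$.

**Wide networks.** Let both models have the form $w^{-1/2}\sum_{j\le w}\pm\tanh\langle\theta_j,\phi(s,a)\rangle$ with $\|\phi\|\le1$. Then $\nu=O((1-\gamma)/\sqrt w)$.

**Linear models.** Here $\nu=0$. On a finite state space with $P_0\ge p_{\min}>0$, we also have $\tau=0$ whenever $\delta\le c_0/\log(e/p_{\min})$.

The logarithm in this threshold and the exponential form of $\tau$ are both necessary for Proposition 1.

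**Proposition 2.** *For every $\delta\in(0,1/4]$ there is a finite instance with linear models and $P(\cdot|s,a)\le e^{C/\delta}P_0$ such that $\nabla^2F(0)$ has an eigenvalue at most $-e^{-C/\delta}$.*

## 6 Conclusion and future works

The curvature of the M-ICRL objective is controlled by the Fisher information of the prior's policy. This gives polylogarithmic iteration complexity and global optimality for linear models with $\tau=0$, and bounds that degrade continuously with nonlinearity. For fixed $\nu+\tau>0$, the exponent of $1/\epsilon$ remains two and only its coefficient improves. The constant $c_0$ is not optimized. Accounting for the environment samples needed to compute soft Bellman policies is left open.

## A Appendix

### A.1 Notions and notations

Fix a bounded $u$ and let $\pi=\pi_u$. Stop the trajectory independently with probability $1-\gamma$ after each step. For a bounded function $f$, let $f_t=f(s_t,a_t)$ before stopping and $f_t=0$ afterwards. Define

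$$J(f)=E\sum_tf_t,\qquad Qf(s,a)=E\Big[\sum_tf_t\,\Big|\,s_0=s,a_0=a\Big],\qquad Wf=\pi Qf,\qquad Af=Qf-Wf.$$

Here $\pi$ applied to a function averages over the action. We use the seminorms

$$\|f\|_*^2=\sup Q(f^2),\qquad\|f\|_\tau^2=J(f^2)+\tau\|f\|_*^2.$$

The first is the analogue of the martingale BMO norm (Kazamaki, 1994), and it dominates $\|f\|_\infty$.

The soft Bellman operator is smooth on bounded functions and is a $\gamma$-contraction. By the implicit function theorem, $u\mapsto v_u$ is smooth. Let $\partial_g$ denote differentiation in $u$ along $g$. Differentiating the Bellman equation gives $\partial_gv_u=Wg$ and $\partial_g\log\pi=Ag$. Differentiating $Wf=\pi(f+\gamma PWf)$ and $Af=f+\gamma PWf-Wf$ then gives

$$\partial_gWf=W(Af\cdot Ag),\qquad\partial_gAf=A(Af\cdot Ag)-Af\cdot Ag. \tag{6}$$

In particular, $\mathcal V'[f]=J(f)$ and $\mathcal V''[f,g]=J(Af\cdot Ag)$.

### A.2 Proof of Lemma 1

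**Step 1: variance bounds.** We use the total variance argument (cf. Azar et al., 2013). We have $\pi(Af)^2=\pi(Qf)^2-(Wf)^2$. From $Qf=f+\gamma PWf$ and Jensen's inequality,

$$(Qf)^2\le\min\{2fQf,\ f^2/(1-\gamma)\}+\gamma P(Wf)^2.$$

Summing along a trajectory and telescoping yields

$$W((Af)^2)\le2W(fQf),\qquad W((Af)^2)\le\|f\|_\infty^2/(1-\gamma)^2. \tag{7}$$

The first bound and $\|Af\|_\infty\le2\sup Q|f|$ give $\|Af\|_*\le3\sup Q|f|$. By Cauchy–Schwarz,

$$\|Af\|_*\le\frac{3\|f\|_\infty}{1-\gamma},\qquad\|fg\|_*\le\|f\|_*\|g\|_*,\qquad\|A(fg)\|_*\le3\|f\|_*\|g\|_*. \tag{8}$$

Call an *expression* in given functions any result of combining them, each used once, by the operations $(f,g)\mapsto fg$ and $(f,g)\mapsto A(fg)$. By (6) and induction, $\partial_{g_1}\cdots\partial_{g_j}Af$ is a signed sum of expressions in $Af,Ag_1,\dots,Ag_j$. The number of terms depends only on $j$. Likewise, each higher derivative of $\mathcal V$ is a signed sum of values of $J$ at a product of two expressions. Therefore

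$$|\mathcal V^{(k)}[g_1,\dots,g_k]|\le C\prod_j\frac{\|g_j\|_\infty}{1-\gamma}\qquad(k\le5). \tag{9}$$

**Step 2: part (a).** Apply the chain rule to (1), using dominated convergence for the fourth derivative of $u_x$. For $k=2,3,4$, the leading term of both $\nabla^kV$ and $\nabla^kL_\mu$ is

$$\mathcal V^{(k)}(u_x)[\nabla u_x,\dots,\nabla u_x].$$

It is bounded and Lipschitz by (9). Every other term contains some $\nabla^ju_x$ with $j\ge2$, so it has norm at most $C\nu$.

For $k=2$, the leading term is $\mathcal I(x)$, and $\mathcal I\preceq I$ by (7). The remaining terms are $J(\nabla^2u_x)$ and, for $L_\mu$, the expert term. Each has norm at most $\nu$. Both terms of $\nabla L_\mu$ have norm at most one. This proves (a). It also gives

$$v^\top\mathcal I(x)v+\rho\|v\|^2\le\|v\|_x^2\le v^\top\mathcal I(x)v+3\rho\|v\|^2\le9\|v\|^2. \tag{10}$$

**Step 3: exponential tails.** Let $\|g\|_*\le1$ and $S_t=\sum_{j\le t}g_j^2$. Bound $S_\infty^n$ by $n!\sum_{t_1\le\dots\le t_n}g_{t_1}^2\cdots g_{t_n}^2$, and sum over the last index conditionally on the earlier ones. Repeating this gives Khasminskii's bound $ES_\infty^n\le n!$. Hence $\Pr(S_\infty>z)\le2e^{-z/2}$.

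If also $\pi g=0$, put $M_t=\sum_{j\le t}g_j$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, the processes $\exp(\pm M_t/2-S_t/4)$ are supermartingales. The maximal inequality gives

$$\Pr(\sup_t|M_t|>z)\le\Pr(S_\infty>z)+2e^{-z/4}\le4e^{-z/4}.$$

Let $X$ be $S$, or $M$ when $\pi g=0$. We claim that

$$E\sum_t|X_t|^nf_t^2\le C\Lambda^n\|f\|_\tau^2\qquad(n=1,2). \tag{11}$$

The increments of $X$ have absolute value at most one. Thus $|X_t|>z+1$ forces $t$ to be strictly later than the first time $|X|$ exceeds $z$. By the Markov property at that time,

$$E\sum_tf_t^2\mathbf 1\{|X_t|>z+1\}\le4e^{-z/4}\sup\gamma PW(f^2).$$

Integrating against $n(z+1)^{n-1}dz$ over $z\ge4\Lambda$ bounds the left side of (11) by

$$C\Lambda^n\big(J(f^2)+e^{-\Lambda}\sup\gamma PW(f^2)\big).$$

The supremum is always at most $\|f\|_*^2$. Under coverage it is at most $e^\Lambda J(f^2)$. This proves (11) in these two cases.

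With bounded episodes, every function $f$ used below vanishes at the absorbing state, since both operations preserve this property. Then $|X_t|\le t+1\le\Lambda$ whenever $f_t\ne0$, and (11) again holds.

**Step 4: products.** By (7), Cauchy–Schwarz and (11),

$$J\big(A(fg)^2\big)\le2\|g\|_*J\big(|fg|\sqrt{Q(f^2)}\big)\le2\|g\|_*\sqrt{J(f^2)\,J(g^2Q(f^2))}\le C\Lambda\|g\|_*^2\|f\|_\tau^2.$$

The last step uses $J(g^2Q(f^2))=E\sum_t\big(\sum_{j\le t}g_j^2\big)f_t^2$. Together with (8), this shows that both $\|fg\|_\tau$ and $\|A(fg)\|_\tau$ are at most $C\Lambda\|f\|_\tau\|g\|_*$. Applying this to the expressions of Step 1 gives

$$\|\partial_g^jAf\|_\tau\le C\Lambda^j\|Af\|_\tau\qquad(j\le2,\ \|g\|_\infty\le1-\gamma). \tag{12}$$

**Step 5: part (b).** Let $\|g\|_\infty\le1-\gamma$. Let $A_z$ be the operator $A$ at $u+zg$, and let $Z_t(z)$ be the likelihood ratio of $\pi_{u+zg}$ to $\pi_u$ through time $t$. Then

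$$\mathcal V''(u+zg)[f,f]=E\sum_tZ_t(z)(A_zf)_t^2.$$

We may differentiate termwise near $z=0$. Indeed, $Z_t$ and its derivatives are at most a polynomial in $t$ times $e^{O(|z|t)}$, while survival has probability $\gamma^t$. With $b=Ag$, (6) gives

$$Z_t'(0)=\sum_{j\le t}b_j,\qquad Z_t''(0)=Z_t'(0)^2+\sum_{j\le t}(A(b^2))_j-\sum_{j\le t}b_j^2.$$

By (8), each sum is a bounded multiple of a process from Step 3. The product rule, Cauchy–Schwarz, (11) and (12) now yield

$$|\mathcal V^{(k)}[f,f,g,\dots,g]|\le C\Lambda^{k-2}\|Af\|_\tau^2\qquad(k=2,3,4).$$

Take $f=\nabla u_x[v]$ and $g=\nabla u_x[w]$ with $\|w\|=1$. Then $\|Af\|_\tau\le3\|v\|_x$ by (8) and (10). Polarization in $v$ and in $w$ proves (b) for the leading term of Step 2. The other terms are at most $C\nu\|v\|\|v'\|\le C\|v\|_x\|v'\|_x$. ∎

### A.3 The hyper-gradient equations

Write (3) as $\mathbf y=\Gamma(\mathbf y)$ in the unknown $\mathbf y=(y-x,q,y'-x,q',\dot y,\dot q)$. Since $\|\nabla^2L\|\le3$ and $\|M_c\|\le1/4$, each equation is a $3/4$-contraction in its own unknown. Solving them in order shows that the solution is unique and lies in a ball of absolute radius.

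On this ball, $\nabla\Gamma$ is bounded and block lower triangular, and its six diagonal blocks have norm at most $3/4$. Forward substitution gives

$$\|(I-B)^{-1}\|\le C\quad\text{for every average $B$ of such Jacobians.} \tag{13}$$

Differentiating in $x$ and using (13) shows that $\|\nabla\Phi_{\mu,\mu'}\|$ and $\|\nabla^2\Phi_{\mu,\mu'}\|$ are at most $C$.

### A.4 Proof of Proposition 1

If $\Lambda<1$, then $\rho\ge1/e$, and (4) follows from Appendix A.3. Suppose $\Lambda\ge1$, so that $\delta\le\delta\Lambda=c_0$. The constants below do not depend on $c_0\le1$.

Apply Lemma 1(b) to $\nabla^3V$ along a segment. Grönwall's inequality gives

$$e^{-C\Lambda\|y-x\|}\|v\|_x\le\|v\|_y\le e^{C\Lambda\|y-x\|}\|v\|_x. \tag{14}$$

Call a vector- or matrix-valued map $f$ *$a$-tame* if, for all $x$ and $v$,

$$\|f(x)\|\le a,\qquad\|\nabla f(x)[v]\|\le a\|v\|_x,\qquad\|\nabla^2f(x)[v,v]\|\le a\Lambda\|v\|_x^2.$$

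**Products.** The product of an $a$-tame and a $b$-tame map is $4ab$-tame. By Lemma 1 and (10), $\nabla L$ is $C$-tame and $\nabla^2L$ is $C\Lambda$-tame. Since $\|M_c\|\Lambda\le1$, the map $\nabla^2L\,M_c$ is $C$-tame. The inverse of $I+\nabla^2L\,M_c$ has norm at most $4$, and differentiating it twice shows that it is $C$-tame. Hence

$$\psi=(I+\nabla^2L\,M_c)^{-1}\nabla L$$

is $C$-tame.

**Composition.** Let $e$ be $C\delta$-tame, $y=x+e(x)$ and $\bar v=v+\nabla e(x)[v]$. By (10) and (14),

$$\big|\|\bar v\|_y^2-\|v\|_x^2\big|\le Cc_0\|v\|_x^2. \tag{15}$$

This uses only the bounds on $e$ and $\nabla e$. The first two derivatives of $f(x+e(x))$ are

$$\nabla f(y)[\bar v]\qquad\text{and}\qquad\nabla^2f(y)[\bar v,\bar v]+\nabla f(y)\big[\nabla^2e[v,v]\big].$$

So $f(x+e(x))$ is $Ca$-tame whenever $f$ is $a$-tame.

**The adaptations.** Let $e_1(x)=Y_\mu(x)-x=-M_c\nabla L(y)$, where $y=x+e_1(x)$. Then $\|e_1\|\le2\delta$. With $H=(I+M_c\nabla^2L(y))^{-1}M_c$ and $\bar v=v+\nabla e_1[v]$,

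$$\nabla e_1[v]=-H\nabla^2L(y)v,\qquad\nabla^2e_1[v,v]=-H\nabla^3L(y)[\bar v,\bar v].$$

Since $\|H\|\le4\delta$, the first formula and (14) give $\|\nabla e_1[v]\|\le C\delta\|v\|_x$. The second formula and (15) then show that $e_1$ is $C\delta$-tame. By composition, so are

$$e_2(x)=-M_r\psi(x+e_1(x))\qquad\text{and}\qquad e(x)=e_2(x)+e_1(x+e_2(x))=U_\mu(x)-x.$$

**Conclusion.** For this last $e$, with the corresponding $y$ and $\bar v$,

$$\nabla^2\Phi_{\mu,\mu'}(x)[v,v]=\nabla^2L_{\mu'}(y)[\bar v,\bar v]+\langle\nabla L_{\mu'}(y),\nabla^2e[v,v]\rangle.$$

The second term has absolute value at most $C\delta\Lambda\|v\|_x^2=Cc_0\|v\|_x^2$. The first differs from $\|\bar v\|_y^2$ by at most $C\rho\|v\|^2$. By (15) and (10),

$$\big|\nabla^2\Phi_{\mu,\mu'}(x)[v,v]-v^\top\mathcal I(x)v\big|\le Cc_0\,v^\top\mathcal I(x)v+C\rho\|v\|^2.$$

Choose $c_0$ so that $Cc_0\le1/4$. ∎

### A.5 Proof of Lemma 2

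We use a first-order expansion, as is standard for plug-in bias (see He & Kasiviswanathan, 2023), and track the dependence on $\nu$.

Fix $x$ and a task. Let $\Gamma,\mathbf y$ be the system and solution of Appendix A.3 for $\mu=\mu'=\mu_i$. Let $\hat\Gamma,\hat{\mathbf y}$ be those for $\hat\mu_i$. The system is affine in the measure. Hence $b=\hat\Gamma(\mathbf y)-\Gamma(\mathbf y)$ is an average of $D$ independent, centered, bounded vectors, and

$$E\|b\|^2\le C/D,\qquad E\|b\|^4\le C/D^2.$$

Let $B$ be the average of $\nabla\hat\Gamma$ on the segment from $\mathbf y$ to $\hat{\mathbf y}$. Then $\hat{\mathbf y}-\mathbf y=(I-B)^{-1}b$, which has norm at most $C\|b\|$ by (13).

The Jacobians contain only derivatives of the loss of orders two to four. Lemma 1(a) therefore gives $\|B-\nabla\Gamma(\mathbf y)\|\le C(\nu+\|b\|)$. Consequently,

$$\big\|\hat{\mathbf y}-\mathbf y-(I-\nabla\Gamma(\mathbf y))^{-1}b\big\|\le C(\nu\|b\|+\|b\|^2).$$

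The linear terms are centered and independent across tasks, so their average has $L^2$ norm at most $C/\sqrt{mD}$. Each remainder has $L^2$ norm at most $C(\nu/\sqrt D+1/D)$. The hyper-gradient $q'-\dot q$ is a bounded linear function of $\mathbf y$, which proves the lemma. ∎

### A.6 Proof of Lemma 3

By (4) and Lemma 1(a), both $\nabla^2f$ and $\nabla^2h$ lie between $\frac34(\mathcal I+\beta I)$ and $\frac54(\mathcal I+\beta I)$. Hence $\frac12\nabla^2h\preceq\nabla^2f\preceq2\nabla^2h$.

Write $B_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$ and $e^k=g^k-\nabla F(x^k)$. Integrating the Hessian bounds and using line 2 of Algorithm 2 gives

$$\begin{aligned}
f(x^{k+1})&\le f(x^k)+\langle\nabla f(x^k),x^{k+1}-x^k\rangle+2B_h(x^{k+1},x^k),\\
f(p)&\ge f(x^k)+\langle\nabla f(x^k),p-x^k\rangle+\tfrac12B_h(p,x^k),\\
\langle\nabla f(x^k)+e^k,x^{k+1}-p\rangle&=2\big[B_h(p,x^k)-B_h(p,x^{k+1})-B_h(x^{k+1},x^k)\big].
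\end{aligned}$$

Since $B_h(p,x)\ge\frac\beta4\|p-x\|^2$, we also have $\langle e^k,p-x^{k+1}\rangle\le\frac14B_h(p,x^{k+1})+4\|e^k\|^2/\beta$. With $a_k=EB_h(p,x^k)$, these four relations give

$$Ef(x^{k+1})-f(p)+\tfrac74a_{k+1}\le\tfrac32a_k+4\sigma^2/\beta.$$

Thus $a_k\le(6/7)^ka_0+16\sigma^2/\beta$, where $a_0\le\frac{2+\beta}2\|z-p\|^2$. Substituting back,

$$Ef(x^K)-f(p)\le(2+\beta)(6/7)^K\|z-p\|^2+28\sigma^2/\beta.$$

The first claim follows from $1+2/\beta\le2^{\ell+1}$ and $(6/7)^K\le4^{-\ell}/600$. The second follows from $f(x)-f(p)\ge\frac38\beta\|x-p\|^2$. ∎

### A.7 Proof of Theorem 1

Let $p_\beta(z)$ minimize $F+\frac\beta2\|\cdot-z\|^2$, so that $\nabla F(p_\beta(z))=\beta(z-p_\beta(z))$. Put

$$\beta_j=2^j\beta_0,\qquad\bar p_j=p_{\beta_j}(\bar z_j),\qquad r_j=\big(E\|\nabla F(\bar p_j)\|^2\big)^{1/2}.$$

**Fixed-weight phase.** As in Davis & Drusvyatskiy (2019), we use the Moreau envelope $\mathcal M(z)=\min_xF(x)+\frac{\beta_0}2\|x-z\|^2$ as a potential. Let $p_n=p_{\beta_0}(z_n)$. Using $p_n$ as a candidate in the definition of $\mathcal M(z_{n+1})$ gives

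$$\mathcal M(z_{n+1})\le\mathcal M(z_n)-\tfrac{\beta_0}2\|z_n-p_n\|^2+\tfrac{\beta_0}2\|z_{n+1}-p_n\|^2.$$

Apply Lemma 3 conditionally and sum over $n$. Since $\mathcal M(x_0)-\inf\mathcal M\le\Delta$,

$$r_0^2\le3\beta_0\Delta/N+82\sigma^2\le3c_1\epsilon^2+82\sigma^2.$$

**Doubling phase.** The function minimized by $\bar p_{j+1}$ is $(\beta_{j+1}-\beta_0/4)$-strongly convex. Bounding its gradient at $\bar p_j$ gives

$$\|\bar p_{j+1}-\bar p_j\|\le\frac{\|\nabla F(\bar p_j)\|+\beta_{j+1}\|\bar z_{j+1}-\bar p_j\|}{\beta_{j+1}-\beta_0/4}.$$

By the triangle inequality,

$$\|\nabla F(\bar p_{j+1})\|=\beta_{j+1}\|\bar z_{j+1}-\bar p_{j+1}\|\le(1+2^{-j}/7)\|\nabla F(\bar p_j)\|+6\beta_j\|\bar z_{j+1}-\bar p_j\|.$$

Lemma 3 and $j\le\ell$ now give $r_{j+1}\le(1+2^{-j/2})r_j+54\sigma$. The product $\prod_j(1+2^{-j/2})$ converges, so $r_\ell\le C(r_0+\ell\sigma)$.

Finally, $\beta_\ell\ge1$ and $\|\nabla^2F\|\le C$. Therefore

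$$E\|\nabla F(\bar z_\ell)\|\le Cr_\ell\le C\sqrt{c_1}\,\epsilon+C\ell\sigma.$$

Choose $c_1$ with $C\sqrt{c_1}\le1$ and insert (5). The algorithm uses $K(N+\ell)$ iterations, with $K\le C\ell$ and $N\le2+C\rho\Delta/\epsilon^2$. ∎

### A.8 Proofs of Theorems 2 and 3

Use Lemma 3 with $z=x_0$ and $\beta=\beta_0$. For every $x$,

$$f(p)\le f(x)-\tfrac38\beta_0\|x-p\|^2,\qquad\|x_0-p\|^2\le2\|x-x_0\|^2+2\|x-p\|^2.$$

Since $F\le f$, it follows that

$$EF(\bar x)\le F(x)+\beta_0\|x-x_0\|^2+28\sigma^2/\beta_0. \tag{16}$$

Substituting the value of $\beta_0$ proves Theorem 2.

For Theorem 3, form $\hat\mu_i$ from $D$ demonstrations and $\hat\mu_i'$ from the remaining one. Since (1) is affine in $\mu$, we have $\mathcal R_D=E\Phi_{\hat\mu_i,\hat\mu_i'}$. Hence $\mathcal R_D$ satisfies (4), and $\nabla\Phi_{\hat\mu_i,\hat\mu_i'}$ is a bounded unbiased estimate of its gradient.

Set $b=\log(2+mR^2)$ and $\beta_0=4C_0\rho+\sqrt{b/m}/R$, so that $K\le Cb$. If $m\ge K$, split the tasks into $K$ groups of at least $\lfloor m/K\rfloor$ tasks, and average over a new group at each iteration. Then $\sigma^2\le Cb/m$, and (16) applied to $\mathcal R_D$ gives the claim. If $m<K$, return $x_0$. The claim then holds because $\mathcal R_D$ is $C$-Lipschitz. ∎

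### A.9 Proof of Proposition 2

Take $\gamma=1/2$, $\alpha=1/\lambda=\delta/8$ and $T=\lceil8/\alpha\rceil+1$. The states are $0,\dots,T+1$, with $P_0(j)\propto8^{-j}$. The actions are $(a,b)\in\{0,1\}\times\{\pm1\}$. From a state $s<T$, the choice $a=1$ leads to $s+1$. Every other transition leads to $T+1$. Let

$$r_\theta(s,a,b)=\theta_1a+\theta_2b\,\mathbf 1\{s=T\},\qquad c_\omega=0.$$

Then $G^2=8$, $\nu=0$ and $P(\cdot|s,a)\le e^{C/\delta}P_0$. There is one expert, who plays $a=0$ and a uniform $b$. Thus $L=V$ and $F(\theta)=V(\theta-\alpha\nabla V(\theta))$.

The function $V$ is even in $\theta_2$. At $\theta_2=0$, the soft policy plays $a=1$ with probability $p(\theta_1)=1/(1+e^{-\theta_1})$ in every state. By Appendix A.1,

$$\partial_1V(\theta_1,0)=2p(\theta_1),\qquad\partial_2^2V(\theta_1,0)=w(\theta_1):=\sum_{j\le T}P_0(j)\big(p(\theta_1)/2\big)^{T-j}.$$

The chain rule gives

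$$\partial_2^2F(0)=w(-\alpha)(1-\alpha w(0))^2-2\alpha\,p(-\alpha)\,w'(0).$$

The summands of $w(0)$ are proportional to $2^{-j}$, so their mean index is at most one. Hence $w'(0)\ge(T-1)w(0)/2$. Also $w(-\alpha)\le w(0)\le1$ and $p(-\alpha)\ge1/4$. Therefore

$$\partial_2^2F(0)\le w(0)\big(1-\alpha(T-1)/4\big)\le-w(0)\le-\tfrac78\,4^{-T}.$$

Rescaling to $G=1$ divides this by $8$, and $T\le C/\delta$. ∎
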